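# The weighted consecutive ones problem for few columns: approximation in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted consecutive ones problem with $n$ columns can be solved by trying all $n!$ column orderings. We give a randomized algorithm that, for arbitrary non-negative costs and any number of rows, finds a solution within a factor $5/4+\varepsilon$ of the optimum in time $(2/\varepsilon)^{O(n)}$ times a polynomial. For unit costs the factor is $1+\varepsilon$. For arbitrary costs, a deterministic exact algorithm with single-exponential running time would imply FPT = W[1]. Achieving a fixed factor below $5/4$ in such time would give a single-exponential algorithm for gap label cover with as many labels as vertices.

*Keywords:* Consecutive ones problem; Approximation algorithms; Exponential time algorithms

## 1. Introduction

A 0/1-matrix has the *consecutive ones property* if its columns can be ordered so that the ones of every row form an interval. In the *weighted consecutive ones problem* (*WC1P*) we are given a matrix $A\in\{0,1\}^{m\times n}$ and a non-negative integer cost $c_{ij}$ for switching each entry. We want to establish the property at minimum total cost, which we denote by OPT. If all costs are 1 we speak of *unit costs*. The problem is NP-hard [3] and models the physical mapping of chromosomes from faulty data.

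Oswald and Reinelt [11] showed that WC1P can be solved in time $O(n!\,nm)$. We know of no later exact algorithm or approximation scheme that avoids the factorial. For ordering problems whose constraints involve at most three elements, dynamic programming replaces $n!$ by $2^n$ (see [8]), and approximation can lower the base further for several of them [1]. This method does not apply here, because the cost of one row depends on widely separated parts of the ordering.

In this paper we show that the factorial disappears if a small error is allowed. Let $|I|$ be the length of the input. We give randomized algorithms with running time $(2/\varepsilon)^{O(n)}|I|^{O(1)}$ and approximation factor

- $5/4+\varepsilon$ for arbitrary costs (Theorem 1),
- $1+\varepsilon$ for unit costs (Theorem 2).

Two reductions, both for arbitrary costs, complement them. Every fixed factor below $5/4$ is as hard as a gap version of label cover with $N=\Theta(n)$ vertices and $N$ labels (Theorem 3). The exact problem has no deterministic single-exponential algorithm unless FPT = W[1], and time $(n!)^{1-\varepsilon}|I|^{O(1)}$ would give an exponential speed-up for CNF satisfiability with unbounded clause width (Theorem 4). Earlier factorial lower bounds for ordering problems [8] assume the Exponential Time Hypothesis, which recent preprints refute (see [9,10]). We do not use it.

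## 2. Rows and splits

Put $b_{ij}=c_{ij}$ if $a_{ij}=1$ and $b_{ij}=-c_{ij}$ otherwise. For a fixed column ordering, the least cost of repairing row $i$ is the sum of its positive numbers $b_{ij}$ minus the largest sum over an interval. The recursion needs slightly more general rows.

**Definition 1.** A *row* $r$ on a column set $U$ consists of integers $b_j$, $j\in U$, and two integer *bonuses* $\lambda,\rho\ge0$. An ordering $\pi=(j_1,\dots,j_u)$ of $U$ turns it into the sequence $(\lambda,b_{j_1},\dots,b_{j_u},\rho)$. The *weight* $w(r)$ is the sum of the positive members. The *gain* $g(r,\pi)$ is the largest sum of a possibly empty segment. The *cost* is $c(r,\pi)=w(r)-g(r,\pi)$. The row is *anchored* if one of its bonuses is at least $w(r)/2$.

Input rows have bonuses 0, and WC1P asks for an ordering of minimum total cost.

Let $U=L\cup R$ be a partition and consider orderings $\pi=\pi_L\pi_R$ with $L$ before $R$. The sequence of a row splits into two halves, each with one bonus at its outer end.

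**Definition 2.** The half of larger weight is *major* and the other is *minor*. Ties are broken in favour of a half whose bonus is at least $w(r)/2$, and arbitrarily otherwise. Let $\mu$ be the weight of the minor half. Let $s$ and $p$ be the largest sums of a possibly empty segment adjacent to the split in the major and minor half, respectively. The *defect* is $d=\mu-p$.

The *children* of $r$ are obtained by attaching a new bonus at the split:

- $r^+(q)$ is the major half with bonus $q$, where $0\le q\le\mu$;
- $r^-$ is the minor half with bonus 0;
- $r^0$ is the minor half with bonus $\mu$.

Note that $\mu$ and the children depend only on the partition, whereas $s$, $p$ and $d$ depend on the ordering. We omit the ordering when it is clear.

**Example 1.** In the sequence $(0,3,-1,2\mid-2,3,-4,1,0)$ the right half is minor, with $\mu=4$, $p=1$ and $d=3$. We have $s=4$, the gain is $s+p=5$, and the cost is 4.

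**Lemma 1.** *For every ordering $\pi_L\pi_R$ the following hold.*

(a) *$g(r)=\max\{g(r^+(p)),g(r^-)\}\le g(r^+(\mu))$. The gain $g(r^+(q))$ is at least $q$, and is non-decreasing and 1-Lipschitz in $q$.*

(b) *The row $r^0$ is anchored and has gain $\mu+p$ and cost $d$.*

(c) *$d\le c(r)$ and $c(r^+(q))\le c(r)$. If $g(r)>s+p$ then $c(r)\ge\mu$.*

(d) *If $r$ is anchored, then so is $r^+(q)$, and $g(r)=g(r^+(p))$.*

**Proof.** Let $g_1$ be the largest segment sum within the major half. Then
$$g(r)=\max\{g_1,\,g(r^-),\,s+p\},\qquad g(r^+(q))=\max\{g_1,\,s+q\}.$$
Together with $g(r^-)\le\mu$ this gives (a) and (b).

Each of $g_1$, $g(r^-)$ and $s$ is at most $w(r)-\mu$. Hence $c(r)\ge\mu-p$, and $c(r)\ge\mu$ if $g(r)>s+p$. By (a), the cost $w(r)-\mu+q-g(r^+(q))$ of $r^+(q)$ is largest for $q=\mu$, where it is at most $c(r)$. This proves (c).

In an anchored row the major half contains a bonus of at least $w(r)/2\ge\mu$, so $g_1\ge g(r^-)$. Since $w(r^+(q))\le w(r)$, (d) follows. □

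## 3. Short lists of estimates

We show that the defects of all rows can be guessed together from a list whose length does not depend on the number of rows. The error has to be measured against the total defect, which may be far smaller than the total weight.

**Definition 3.** A *test* on a set $V$ is a pair $(P,Q)$ of disjoint subsets. An ordering *fails* the test if some element of $Q$ precedes some element of $P$. In this case the test contributes the vector $\mathbf e_j-\mathbf e_{j'}\in\mathbb Z^V$, where $j$ is the last element of $P$ and $j'$ is the first element of $Q$. Otherwise it contributes 0. The *signature* of an ordering on a sequence of tests is the sum of the contributions.

The next lemma is an instance of the fact that a vertex of a Minkowski sum decomposes uniquely.

**Lemma 2.** *Fix a sequence of tests on a set of $v$ elements. Orderings with the same signature fail the same tests. The signatures of orderings that fail at most $h$ tests lie in an explicit set of at most $(e(h+v)/v)^{2v}$ vectors. An ordering with a given signature and a given last element can be found, if it exists, in time $2^v$ times a polynomial.*

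**Proof.** Let $\pi$ and $\sigma$ have the same signature, and let $x$ be the vector of positions in $\pi$. Write $z_T(\pi)$ for the contribution of a test $T=(P,Q)$. Then
$$z_T(\pi)^{\mathrm T}x=\max\bigl(\{0\}\cup\{x_j-x_{j'}: j\in P,\ j'\in Q\}\bigr)\ge z_T(\sigma)^{\mathrm T}x.$$
The sums over all tests agree, so equality holds for every test. If $\pi$ fails $T$, the left side is positive, so $\sigma$ fails $T$ too. The converse is symmetric.

With at most $h$ failures, the signature is a difference of two non-negative integer vectors with sum at most $h$. There are at most $\binom{h+v}{v}^2$ such differences.

Finally, coordinate $j$ of the signature depends only on the set of predecessors of $j$. Dynamic programming over subsets therefore finds the required ordering. □

Below, halves are read outwards from the split, and $x^+$ denotes $\max\{x,0\}$ for a number $x$.

**Lemma 3.** *Let halves with weights $\mu_i$ on a common set of $u\ge1$ columns be given, together with $D>0$ and $0<\gamma\le1/2$. In time $(1/\gamma)^{O(u)}$ times a polynomial one can compute a random list of $(1/\gamma)^{O(u)}$ integer vectors $\tilde d$, with $0\le\tilde d_i\le\mu_i$, such that the following holds. For every fixed ordering $\pi$ with $\sum_i d_i(\pi)\le D$, with probability at least $1/2$ some listed vector satisfies*
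$$\sum_i\bigl(|\tilde d_i-d_i(\pi)|-\gamma\mu_i\bigr)^+\le\gamma D.$$

**Proof.** If $\mu_i=0$ or $\mu_i>D/\gamma$, the estimate $\tilde d_i=0$ contributes nothing to the sum, and we discard the half. We treat the outer bonuses as entries of an additional column that always comes last, and put $v=u+1$.

*Random tests.* The defect of a half is the minimum, over all cuts of the ordering, of the total absolute value of the negative entries before the cut and the positive entries after it. Let $B$ be the set of these entries at a best cut for $\pi$.

Draw a test for the half by selecting each entry $j$ independently with probability $\min\{|b_j|,\mu\}/(2\mu)$. Selected positive entries form $P$ and selected negative entries form $Q$. If the selection avoids $B$, then $\pi$ passes the test. The selection meets $B$ with probability at most $d(\pi)/(2\mu)\le1/2$.

Suppose that $d(\sigma)=d(\pi)+\Delta$ with $\Delta>0$, so that $\Delta\le\mu$. After deleting $B$, every cut of $\sigma$ still has value at least $\Delta$. Take the first cut preceded by remaining negative entries of total absolute value at least $\Delta/2$. The entry just before this cut is negative. Considering the previous cut, we see that remaining positive entries of total value at least $\Delta/2$ follow.

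Each of these two sets is hit by the selection with probability at least $1-e^{-\Delta/(4\mu)}\ge\Delta/(8\mu)$. If both are hit and $B$ is avoided, then $\sigma$ fails and $\pi$ passes. By symmetry, any two orderings satisfy
$$\Pr[\pi\text{ and }\sigma\text{ disagree}]\ge\frac{(d(\sigma)-d(\pi))^2}{128\mu^2}.\tag{1}$$

Let $M=D+\sum_i\mu_i$ and $a=D/M$. From now on a random test is drawn for half $i$ with probability $\mu_i/M$, and is $(\emptyset,\emptyset)$ otherwise. The ordering $\pi$ fails it with probability at most $a$.

Put $\theta=\gamma^2/128$, and call $\sigma$ *close* if it disagrees with $\pi$ with probability at most $\theta a$. For close $\sigma$ and $\Delta_i=|d_i(\sigma)-d_i(\pi)|$, inequality (1) gives
$$\sum_{i:\,\Delta_i>\gamma\mu_i}\Delta_i\le\sum_i\frac{\Delta_i^2}{\gamma\mu_i}\le\frac{128\,\theta D}{\gamma}=\gamma D.$$
So it suffices to list the defects of a close ordering.

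*The list.* Let $t=\lceil Cv/\theta^2\rceil$ for a large absolute constant $C$, and draw $N=\lceil t/a\rceil$ independent tests. Since all $\mu_i\le D/\gamma$, the number $N$ is polynomial in $u$, $1/\gamma$ and the number of halves. For each possible signature with at most $32t$ failures, find an ordering by Lemma 2, if there is one, and list its defects. The length of the list and the running time are as claimed.

We have $Na\le2t$, so $\pi$ fails more than $32t$ tests with probability at most $1/16$. Otherwise one of the orderings found agrees with $\pi$ on the whole sample. It remains to bound the probability of the event $E$ that an ordering which is not close does so.

We use double sampling as in [13]. Draw $N$ further tests. Let $E'$ be the event that some ordering agrees with $\pi$ on the first sample and disagrees at least $\theta t/2$ times on the second. Since $\theta t\ge8$, Chebyshev's inequality gives $\Pr[E]\le2\Pr[E']$.

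With probability at least $7/8$, $\pi$ fails at most $32t$ of all $2N$ tests. Fix such tests, and independently for each $l$ exchange the $l$-th tests of the two samples with probability $1/2$. A given set of $k$ disagreements lands entirely in the second sample with probability at most $2^{-k}$.

Let $k\ge\theta t/2$ and $y=k/v$, so that $y\ge C/(2\theta)$. An ordering with $k$ disagreements fails at most $32t+k$ tests, and $32t+k+v\le66y^2v$. By Lemma 2 there are at most $(66ey^2)^{2v}\le2^{k/2}$ possible sets of $k$ disagreements, if $C$ is large. Thus
$$\Pr[E']\le\frac18+\sum_{k\ge\theta t/2}2^{-k/2}\le\frac3{16}.$$
The total failure probability is at most $1/16+3/8<1/2$. □

For unit costs the gains can be listed as well, with an error measured against the total weight.

**Lemma 4.** *Let rows $r_i$ on $u\ge1$ columns have all $b_j\in\{-1,1\}$, and let $0<\gamma\le1/2$. In time $(1/\gamma)^{O(u)}$ times a polynomial in $u$, the number of rows and their weights, one can compute a random list of $(1/\gamma)^{O(u)}$ vectors $\tilde g$ with the following property. For every fixed ordering $\pi$, with probability at least $1/2$ some listed vector satisfies*
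$$\sum_i|\tilde g_i-g(r_i,\pi)|\le\gamma\sum_iw(r_i).$$

**Proof.** Rows of weight 0 can be ignored. Given $x\in\mathbb Z^u$, represent a row of weight $w$ by $w$ points. There is one point at $x_j$ for each $b_j=1$, and there are points at $1-\lambda,\dots,0$ and $u+1,\dots,u+\rho$. Define
$$\hat g(x)=\max_X\bigl(2\cdot(\text{number of points in }X)-|X|\bigr),$$
where $X$ ranges over the possibly empty intervals of integers. If $x$ is the position vector of an ordering, this is the gain.

A random *comparison* for the row picks two points and an integer $k\in(-3w,3w]$ uniformly and independently. It asks whether the first position exceeds the second by at least $k$. Suppose that the answers for $x$ and $y$ differ with probability $\xi$. Clip all position differences to $[-3w,3w]$. On passing from $x$ to $y$, the absolute changes of the clipped differences sum to $6w^3\xi$ over all ordered pairs of points.

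Let $\alpha=\gamma/26$. If $\hat g(x)>\alpha w$, an optimal interval $X$ has length at most $2w$ and contains at least $\alpha w/2$ points. For one of them the changes of its clipped differences sum to at most $12w^2\xi/\alpha$. Hence all but $12w\xi/\alpha^2$ points of $X$ move by at most $\alpha w$ relative to this point. Shift $X$ with this point and extend it by $\lfloor\alpha w\rfloor$ on both sides. This gives
$$\hat g(y)\ge\hat g(x)-2\alpha w-24w\xi/\alpha^2.$$
The inequality is trivial if $\hat g(x)\le\alpha w$, and it also holds with $x$ and $y$ exchanged.

Now pick the row with probability proportional to its weight. If $y$ disagrees with $\pi$ with probability at most $\alpha^3$, the estimates $\hat g_i(y)$ have total error at most $26\alpha\sum_iw(r_i)$, as required.

Comparisons are linear inequalities in $u$ variables, so $N$ of them admit at most $\sum_{l\le u}\binom Nl$ patterns of answers. The sets of comparisons on which a vector disagrees with $\pi$ therefore have VC-dimension at most $u$. By the $\varepsilon$-net theorem [2], with probability at least $1/2$ a sample of $N=O(u\alpha^{-3}\log(1/\alpha))$ comparisons meets every such set of probability greater than $\alpha^3$.

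Enumerate the patterns on the sample by adding one comparison at a time and solving a system of integer difference constraints. For each pattern take one solution $y$ and list $(\hat g_i(y))_i$. There are at most $(eN/u)^u=(1/\gamma)^{O(u)}$ patterns. □

## 4. Approximation in single-exponential time

As in the method of Gurevich and Shelah [7], we try all halvings of the column set and recurse. The estimates of Section 3 separate the two halves, except for rows whose best interval might lie entirely in either half. For unit costs we guess the better half of such a row by Lemma 4. For arbitrary costs we compute a distribution of orderings for each half by the Frank–Wolfe method [5] and sample independently. This loses a quarter, as does the randomized rounding of a clause with two literals [6].

Fix $0<\varepsilon\le1$ and a number $K\ge1$, which will be a guess for OPT. Put $\kappa=0$ for unit costs and $\kappa=1/4$ otherwise.

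**Definition 4.** A *term* $t$ consists of a row and a non-decreasing, 1-Lipschitz, piecewise linear function $\varphi_t$ with $\varphi_t(0)=0$. It is marked *plain* or *rough*, and plain terms have $\varphi_t(x)=x$. The *value* of an ordering for a set of terms is $\sum_t\varphi_t(g_t)$. Let $\ell_t=0$ if the row is anchored and $\ell_t=\kappa c_t$ otherwise. The *target* of $t$ under an ordering is
$$\psi_t=\begin{cases}g_t-\ell_t&\text{if }t\text{ is plain},\\ (\varphi_t(g_t)-\ell_t)^+&\text{if }t\text{ is rough}.\end{cases}$$

**The procedure.** The input is a column set $U$, a set of terms and a depth $k$. The parameters are
$$\eta=\eta_k=\frac{\varepsilon}{16\cdot4^k},\qquad\gamma=\frac{\eta^3}{45},\qquad W=\frac{5K}{\eta^2}.$$

If $|U|=1$, return the only ordering. Otherwise try every partition with $|L|=\lceil|U|/2\rceil$. Apply Lemma 3 with $D=W$ to the minor halves in $L$, and again to those in $R$. Try every pair of listed vectors. Each term then has an estimate $\tilde d$ and one of three types.

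| Type | Condition | $q$ | $r^+(q)$ | $r^0$ |
|---|---|---|---|---|
| 1 | plain, $\tilde d\le\eta\mu$ | $\mu$ | plain | plain |
| 2 | plain, $\tilde d>\eta\mu$, $\mu\le\eta w$ | $\mu-\tilde d$ | plain | rough |
| 3 | all other terms | $\mu-\tilde d$ | rough | rough |

The child $r^0$ gets the function $\min\{x,\mu+q\}$, which for type 1 is the identity on all possible gains. A term of type 3 that is not anchored is called *contested* and has the additional rough child $r^-$. For an uncontested term, $r^+(q)$ inherits $\varphi$. Contested terms are handled as follows.

*Unit costs.* Apply Lemma 4 in each half to the children $r^+(q)$ and $r^-$ of the contested terms. For every pair of listed vectors, keep of these two children the one with the larger estimated gain and give it the function $\varphi$. Solve both halves at depth $k+1$. The concatenation of the results is a candidate.

*Arbitrary costs.* For a contested term, an ordering $\sigma$ and $\tau\in(q,\mu]$, let $x_t(\sigma,\tau)\in\{0,1,2\}$ count how many of $r^+(q)$ and $r^-$ have gain at least $\tau$. Perform $J=\lceil100/\eta^6\rceil$ rounds. In round $j$, let $\bar x_t(\tau)$ be the average of $x_t(\sigma_i,\tau)$ over $i<j$, or 0 if $j=1$. Give both children the function with slope

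- $0$ on $[0,q]$,
- $\varphi'(\tau)(1-\bar x_t(\tau)/2)$ on $(q,\mu]$,
- $\varphi'(\tau)$ above $\mu$.

Solve both halves at depth $k+1$ and call the concatenation $\sigma_j$. The candidates are the $J^2$ orderings that combine the left half of any $\sigma_i$ with the right half of any $\sigma_j$.

In both cases the procedure returns a candidate of largest value.

For a fixed ordering $\pi$, a list *succeeds* if it contains a vector as promised in Lemma 3 or 4. The *relevant* lists are those computed for the partition given by $\pi$. In each of them we fix one such vector, and we continue recursively in the calls made with these vectors.

**Lemma 5.** *Suppose that the plain terms have total cost at most $K$ under $\pi$, and that the rough terms have total weight at most $K/\eta^2$. If all relevant lists succeed, the returned ordering has value at least $\sum_t\psi_t(\pi)-8\eta K$.*

**Proof.** We use induction on $|U|$. The case $|U|=1$ is clear. Consider the partition given by $\pi$ and the fixed vectors. Unless another ordering is named, all quantities refer to $\pi$.

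By Lemma 1(c) the defects sum to at most $K+K/\eta^2\le W$, so Lemma 3 applies. Hence the numbers $e_t=(|\tilde d_t-d_t|-\gamma\mu_t)^+$ satisfy
$$\sum_te_t\le2\gamma W\le K.$$

*Step 1: the hypotheses pass to both halves.* Only plain terms have plain children, and they have at most one in each half. By Lemma 1 such a child costs no more than its parent.

For a plain term of type 2 or 3 we have $\eta\mu<\tilde d\le c+\gamma\mu+e_t$, and so $\mu\le2(c+e_t)/\eta$. These numbers $\mu$ sum to at most $4K/\eta$. A plain term of type 3 has $w<\mu/\eta$. Adding the rough terms, we obtain
$$\sum_{\text{type }2}\mu_t+\sum_{\text{type }3}w_t\le W.\tag{2}$$
The rough children thus have total weight at most $3W\le K/\eta_{k+1}^2$. By induction, each pair of recursive calls attains the sum of the children's targets up to $16\eta_{k+1}K=4\eta K$.

*Step 2: comparison of the targets.* For an ordering $\sigma$ with $L$ before $R$, let $G_t(\sigma)$ be the gain of $r^+(q)$ if $t$ is uncontested. If $t$ is contested, let it be the larger of the gains of $r^+(q)$ and $r^-$. By Lemma 1(a) the value of $\sigma$ is at least
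$$S(\sigma)=\sum_t\Bigl(\varphi_t(G_t(\sigma))-(q_t-p_t(\sigma))^+\Bigr).$$
By Lemma 1(b), both the value and the target of $r^0$ equal $\mu+q-(q-p)^+$. So these children account for the subtracted part of $S$, up to a constant.

For uncontested $t$ let $z_t$ be the target of $r^+(q)$. For contested $t$ let
$$z_t=\bigl(\varphi(G)-\kappa(w-G)\bigr)^+.$$
Put $y_t=z_t-(q-p)^+$. By Lemma 1(c) and (d), the loss $\ell$ of $r^+(q)$ is at most $\ell_t$. We compare $y_t$ with $\psi_t$.

For type 1 we have $y_t\ge g(r^+(\mu))-d-\ell_t$. If $g=s+p$, this is at least $\psi_t$, since $g(r^+(\mu))\ge s+\mu$. Otherwise $c\ge\mu$ and $y_t\ge\psi_t-d$, where $d\le2\eta\mu+e_t$. In both cases $y_t\ge\psi_t-2\eta c-e_t$.

For type 2 we have $y_t\ge g(r^+(p))-|q-p|-\ell_t$. If $g>g(r^+(p))$, then $g\le\mu\le\eta w$, and hence $g\le2\eta c$. Thus $y_t\ge\psi_t-2\eta c-|q-p|$.

For type 3, Lemma 1(a) and (d) give $|G-g|\le|q-p|$. Therefore $y_t\ge\psi_t-3|q-p|$, whether or not $t$ is contested.

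For types 2 and 3 we have $|q-p|\le\gamma\mu+e_t$. Summing and using (2) yields
$$\sum_ty_t\ge\sum_t\psi_t-2\eta K-9\gamma W=\sum_t\psi_t-3\eta K.$$
It remains to find a candidate with
$$S(\sigma)\ge\sum_ty_t-5\eta K.\tag{3}$$

*Step 3: unit costs.* The rows passed to Lemma 4 have total weight at most $2W$, so the estimation errors sum to at most $2\gamma W\le\eta K$. For a contested term, the target of the kept child is at least $z_t=\varphi(G)$ minus the errors of its two estimates. With Step 1 this gives (3).

*Step 4: arbitrary costs.* For a contested term and a function $f$, write
$$\langle f\rangle_t=\int_{q_t}^{\mu_t}\varphi_t'(\tau)f(\tau)\,d\tau.$$
For a family $f=(f_t)$, let $\langle f\rangle$ be the sum of $\langle f_t\rangle_t$ over the contested terms. By (2), $\langle1\rangle\le W$.

Let $\chi_t(\sigma,\tau)$ be the indicator of $G_t(\sigma)\ge\tau$. Since $G_t(\sigma)\ge q$,
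$$\varphi(G_t(\sigma))=\varphi(q)+\langle\chi_t(\sigma)\rangle_t+\bigl(\varphi(G_t(\sigma))-\varphi(\mu)\bigr)^+.\tag{4}$$
The last summand depends only on $r^+(q)$, because $g(r^-)\le\mu$. Therefore
$$F(\sigma)=S(\sigma)-\langle\chi(\sigma)\rangle$$
is a function of $\sigma_L$ plus a function of $\sigma_R$. The two objectives of round $j$ add up to $F(\sigma)+\langle(1-\bar x/2)\,x(\sigma)\rangle$ plus the constant $\sum_t(\mu_t+q_t)-\sum_{t\text{ contested}}\varphi_t(q_t)$.

Put $x_t^*=\chi_t(\pi)$ if $z_t>0$, and $x_t^*=0$ otherwise. We claim that for a contested term, $\varphi(q)$ plus the targets of $r^+(q)$ and $r^-$ is at least
$$z_t-\tfrac34\langle x_t^*\rangle_t+\langle(1-\bar x_t/2)\,x_t^*\rangle_t.$$
If $z_t=0$, this holds because rough targets are non-negative. Otherwise consider the child with gain $G$. Its value is $\langle(1-\bar x_t/2)x_t^*\rangle_t+(\varphi(G)-\varphi(\mu))^+$. Its weight is at most $w-(\mu-q)$, so its cost is at most $w-G-\langle x_t^*\rangle_t$. Subtracting a quarter of this cost and using (4) proves the claim.

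Set $F^*=\sum_ty_t-4\eta K-\frac34\langle x^*\rangle$. By Step 1, in every round
$$F(\sigma_j)+\langle(1-\bar x/2)\,x(\sigma_j)\rangle\ge F^*+\langle(1-\bar x/2)\,x^*\rangle.\tag{5}$$

Consider the concave function $H(F,x)=F+\langle x-x^2/4\rangle$. Since $x^*$ takes only the values 0 and 1,
$$H^*:=H(F^*,x^*)=\sum_ty_t-4\eta K.$$
Let $H_j$ be the value of $H$ at the average of the pairs $(F(\sigma_i),x(\sigma_i))$, $i\le j$, and let $H_0=H(0,0)$. The linear form in (5) is the gradient of $H$ at the previous average. Expanding the square and using (5) and concavity, we get
$$H_j\ge H_{j-1}+\frac{H^*-H_{j-1}}j-\frac W{j^2}.$$
Hence $j(H^*-H_j)\le(j-1)(H^*-H_{j-1})+W/j$, and so
$$H^*-H_J\le\frac{W(1+\ln J)}J\le\frac{2W}{\sqrt J}\le\eta K.$$

Finally take the left and right halves from two independent, uniformly chosen rounds. The expectation of $F$ is its average over the rounds. The children $r^+(q)$ and $r^-$ lie in different halves. If they reach gain $\tau$ with probabilities $a$ and $b$, at least one does so with probability
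$$a+b-ab\ge(a+b)-(a+b)^2/4.$$
Thus the expectation of $S$ is at least $H_J$, and some candidate satisfies (3). □

**Theorem 1.** *For non-negative costs and $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a solution of WC1P of cost at most $(5/4+\varepsilon)\,\mathrm{OPT}$ in time $(2/\varepsilon)^{O(n)}|I|^{O(1)}$.*

**Proof.** Make every input row a plain term. Run the procedure at depth 0 for $K=1,2,4,\dots$ until $K$ exceeds the sum of all costs, and keep the best ordering.

Consider the first $K\ge\mathrm{OPT}$ and an optimal ordering $\pi$. If the relevant lists succeed, Lemma 5 gives a cost of at most $(1+\kappa)\mathrm{OPT}+\varepsilon K/2$. If $\mathrm{OPT}\ge1$, then $K\le2\,\mathrm{OPT}$ and the bound follows. If $\mathrm{OPT}=0$, then $K=1$, and the cost is 0 because it is an integer.

The depth is at most $\lceil\log_2n\rceil$, and $J$ is polynomial in $n/\varepsilon$ at every depth. So the number of relevant lists is at most $Z=(2n/\varepsilon)^{O(\log n)}$. We form each list as the union of $\lceil\log_2(3Z)\rceil$ independent lists. Then all relevant lists succeed with probability at least $2/3$.

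A call at depth $k$ with at least two columns has at most $2n/2^k$ columns. It makes at most $(1/\eta_k)^{O(n/2^k)}(\log Z)^{O(1)}$ recursive calls. Since
$$\sum_{k\ge0}\frac n{2^k}\log\frac{16\cdot4^k}\varepsilon=O\Bigl(n\log\frac2\varepsilon\Bigr),$$
the total number of calls is $(2/\varepsilon)^{O(n)}$. Each call has at most $2nm$ terms, and weights never increase. At each level a function gains $O(J)$ integer breakpoints, and its slopes are multiplied by fractions with denominator at most $2J$. All data therefore have length polynomial in $|I|$ and $1/\varepsilon$. □

**Theorem 2.** *For unit costs and $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a solution of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ in time $(2/\varepsilon)^{O(n)}m^{O(1)}$.*

**Proof.** All rows in the recursion have entries $\pm1$ and weight at most $n$, so Lemma 4 applies. The preceding proof now works with $\kappa=0$. □

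For fixed $\varepsilon$, both algorithms run in polynomial time when $n=O(\log m)$.

## 5. Hardness results

Both reductions place some columns, called *tokens*, into the gaps of a fixed sequence of other columns, as in [8].

A *rule* is a row in which the ones and some designated zeros have a very large cost, while the other zeros have cost 0. An ordering pays nothing for the rule if no designated zero lies between two ones. Otherwise it pays at least the large cost, which we choose to exceed the sum of all costs outside the rules.

Take *frame* columns $z_0,\dots,z_l$. For each $i\ge1$ use a rule with ones at $z_{i-1}$ and $z_i$. Its designated zeros are the other frame columns and the tokens not allowed in this gap. For each of $z_0$ and $z_l$, use a rule with a designated zero there and ones everywhere else. Up to reversal, an ordering obeys these rules exactly if the frame is in order and every token lies in an allowed gap.

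An instance of *label cover* of order $N$ is a bipartite multigraph with at most $N$ vertices and a map $f_e:\{1,\dots,N\}\to\{1,\dots,N\}$ for every edge $e=(v,v')$. A labelling $x$ satisfies $e$ if $f_e(x_v)=x_{v'}$. The *$\delta$-gap problem* is to distinguish satisfiable instances from those in which every labelling satisfies at most a fraction $\delta$ of the edges. Enumeration examines up to $N^N$ labellings.

**Theorem 3.** *For every fixed $0<\delta<1/4$, the $\delta$-gap problem of order $N$ reduces in polynomial time to approximating WC1P with $O(N/\delta)$ columns within the factor $5/4-\delta$. Hence achieving this factor in time $2^{O(n)}|I|^{O(1)}$ would solve the $\delta$-gap problem in time $2^{O(N)}$ times a polynomial.*

**Proof.** Let $h=\lceil1/\delta\rceil$ and take the frame $z_0,\dots,z_{2Nh}$. The columns whose index is divisible by $h$ are *walls*. They bound $2N$ compartments of $h$ gaps each, one for every label and side of the graph.

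Every vertex has $h$ tokens. Its $i$-th token is allowed in the $i$-th gap of each compartment of its side. A further rule has ones at these tokens and designated zeros at the walls. It forces the tokens into one compartment, which defines the label of the vertex.

Identify the labels with distinct binary vectors of length $\lceil\log_2N\rceil$. Let $B$ range over the zero sets of all affine functions over $\mathbb F_2$, of which there are at most $4N$. For distinct labels $y$ and $y'$, exactly a quarter of these functions give $y\notin B$ and $y'\in B$.

For every edge $e=(v,v')$ and every $B$ we add a row. Call compartment $y$ on the side of $v$ *blocked* if $f_e(y)\notin B$, and compartment $y'$ on the other side blocked if $y'\in B$. The row has ones of cost 1 at the $2h$ tokens of $v$ and $v'$. It has zeros of cost $2h$ at the walls and at the frame columns inside blocked compartments. All other entries are zeros of cost 0.

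This row costs $2h-1$ if both vertices lie in blocked compartments, and $h$ otherwise. Averaged over $B$, a satisfied edge costs $h$ and an unsatisfied edge costs $h+(h-1)/4$. The optima in the two cases therefore differ by a factor of at least $1+(1-\delta)^2/4>5/4-\delta$. □

For the exact problem we can encode arbitrary constraints. The idea of guessing how often each value occurs is taken from [4].

**Lemma 6.** *The satisfiability of constraints of arity at most $a\le N$ on $N$ variables with $q$ values can be decided by solving at most $2^{N+q}$ instances of WC1P. Each has $N+3q+3$ columns and length $(Nq)^{O(a)}$, and can be constructed in time polynomial in this bound and the length of the constraints.*

**Proof.** The frame has compartments $0,\dots,q$, each consisting of a left wall, a right wall and a separator. Every variable has one token, which is allowed between the walls of compartments $1,\dots,q$. An ordering obeying the rules thus defines an assignment $x$.

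Choose integer token weights $\omega_t$, a non-empty set $P$ of compartments and integers $k_p$, $p\in P$. Let $H>2(\sum_t|\omega_t|+\max_p|k_p|)$. In the signed notation of Section 2, give the walls of $p\in P$ the entries $H$ and $H+k_p$, the other walls 0, the separators $-3H$ and the tokens $\omega_t$. A best interval then runs from wall to wall in one compartment of $P$. Up to the constant $2H$, the gain is
$$\max_{p\in P}\Bigl(k_p+\sum_{t:\,x_t=p}\omega_t\Bigr).\tag{6}$$

Let $s_p$ be the number of variables with value $p$. We build one instance for each of the at most $2^{N+q}$ possible vectors $s^*$ of these numbers.

With $P=\{0,p\}$, all constants 0, and weights $1$ and $-1$ on two tokens $t,t'$, expression (6) is the indicator of $x_t=p\ne x_{t'}$. Summed over all ordered pairs, this gives $s_p(N-s_p)$. With $P=\{p\}$ we obtain $(2s_p^*-N)s_p$. Together these rows have gain $-\sum_p(s_p-s_p^*)^2$, up to a constant. We scale them so that every optimal ordering has $s=s^*$.

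Now take an ordered tuple of $a$ distinct variables and an assignment $\alpha$ to it. Give its $i$-th token weight $2^i$ and the other tokens weight 0. Let $-k_p$ be the total weight that $\alpha$ sends to $p$. For $P=\{1,\dots,q\}$, the integers maximized in (6) sum to 0, and they all vanish only if $x$ agrees with $\alpha$. So (6) is 0 if $x$ agrees with $\alpha$, and at least 1 otherwise. Adding compartment 0 with $k_0=1$ gives a second version of the row, whose gain exceeds that of the first by the indicator of agreement.

For every tuple and every $\alpha$ we include one row. We use the second version if $\alpha$ violates no constraint within the tuple, and the first version otherwise. The total gain of these rows is $\Phi(x)$ plus the number of tuples on which $x$ violates no constraint. Here $\Phi$ is the total gain of all first versions.

The function $\Phi$ is invariant under permutations of the variables. It therefore depends only on $s^*$, and can be evaluated at any assignment with these counts. The optimum thus tells us whether a satisfying assignment with counts $s^*$ exists. □

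**Theorem 4.** *Consider deterministic exact algorithms for WC1P with arbitrary costs.*

(a) *Unless FPT = W[1], there is none with running time $n^{n/f(n)}|I|^{O(1)}$ for a computable, non-decreasing, unbounded $f$. In particular this excludes time $2^{O(n)}|I|^{O(1)}$.*

(b) *If there is one with running time $(n!)^{1-\varepsilon}|I|^{O(1)}$ for a fixed $0<\varepsilon<1$, then the satisfiability of CNF formulas with $V$ variables and at most $2^{\sqrt V}$ clauses of arbitrary width can be decided in time $2^{(1-\varepsilon+o(1))V}$.*

**Proof.** Logarithms are to base 2.

(a) We solve the W[1]-complete problem of deciding whether a graph with $v$ vertices has a $k$-clique. We may assume that $v$ exceeds any fixed computable function of $k$, since otherwise enumeration suffices.

Let $\beta=\lfloor\frac12\log\log v\rfloor$ and $q=2^\beta$. Describe each of the $k$ vertices sought by $l=\lceil(\log v)/\beta\rceil$ variables with $q$ values. Adjacency of two vertices is a constraint of arity $2l$.

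Lemma 6 gives $v^{O(k/\log\log v)}$ instances. They have length $v^{O(1)}$ with an absolute exponent, and $n\log n=O(k\log v)$. Each is solved in time $v^{O(k/f(n))+O(1)}$. Since $n\ge l$, both exponents are bounded by absolute constants once $v$ is large in terms of $k$.

(b) We first reduce the width to $a=\lceil V^{2/3}\rceil$ as in [12]. Given a longer clause, choose $a$ of its literals and branch: either the clause is replaced by their disjunction, or they are all set to false. With $M$ clauses, a branch has at most $M$ steps of the first kind and $V/a$ of the second. So we obtain at most $(M+V+1)^{V/a}=2^{o(V)}$ formulas.

Group the Boolean variables into blocks of $\beta=\lfloor\log V-2\log\log V\rfloor$ and apply Lemma 6 with $q=2^\beta$ and $N=\lceil V/\beta\rceil$. This gives $2^{o(V)}$ instances of length $2^{o(V)}$ with $n=(1+o(1))V/\log V$ columns. Since $n!\le2^{(1+o(1))V}$, the claim follows. □

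The same reductions turn randomized algorithms for WC1P into randomized algorithms for the clique and satisfiability problems.

## 6. Concluding remarks

Theorems 1 and 3 meet at $5/4$, but Theorem 3 is only a reduction. We know of no single-exponential algorithm for the gap problem used there, and we have not excluded one under a standard hypothesis such as FPT ≠ W[1].

Theorem 4 needs non-uniform costs, so it does not settle the exact complexity for unit costs. It also remains open whether our algorithms can be derandomized, and whether Theorem 2 has a counterpart that is single-exponential in the number of rows.
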